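\documentclass[10pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Full Throughput and Worst-Case Spare Capacity for Scheduling Jobs with Random Sizes in Single-Resource Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cluster of $L$ identical single-resource servers that serves jobs without preemption or migration. Service times are geometric, and job sizes are drawn from an unknown distribution. Psychas and Ghaderi gave oblivious algorithms for this model that guarantee $1/2$ and $2/3$ of the maximum supportable workload $\rho^\star$. We give a deterministic polynomial-time algorithm that needs no prior knowledge of the traffic and is stable at \emph{every} workload below $\rho^\star$, for every $L$ and every size distribution.

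We then determine how close to $\rho^\star$ a large cluster can run with almost no queue. Let arrivals be Poisson and let the workload be $(1-\epsilon)\rho^\star$, so that $\Delta=\epsilon L$ servers are spare. The long-run average queue of our algorithm is $O(\epsilon^{-1}\log^{5/2}(2/\epsilon))$ once $\Delta\ge C\log^2(2L)$, and at most $e^{-c\Delta^2/L}$ once $\Delta\ge C\sqrt L\log^{3/4}(2L)$, with absolute constants. The last threshold has the optimal order in the worst case. For a uniform size distribution and long service times, a small constant multiple of it forces an average queue of at least $L^{0.49}$ for large $L$, even under policies that know all the statistics.
\end{abstract}

\section{Introduction}

A cluster scheduler decides which waiting jobs should share each server. In production systems, resource requests take so many values that they are best described by a general distribution, which the scheduler does not know. A running job is also expensive to stop or move, so each placement constrains later ones.

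Psychas and Ghaderi~\cite{PG19} formulated this problem and characterized the maximum supportable workload $\rho^\star$. When job sizes are bounded away from zero, their Best-Fit algorithm BF-J/S guarantees $\frac12\rho^\star$, and their partition-based algorithms VQS and VQS-BF guarantee $\frac23\rho^\star$. An operator who relies on the better guarantee must keep a third of the servers in reserve, and is then promised only a finite mean queue.

We ask how large the reserve has to be. For stability, any positive reserve is enough. For a vanishing queue under Poisson arrivals, the worst-case answer is of order $\sqrt L\log^{3/4}L$ out of $L$ servers. A single algorithm achieves both, without being told the size distribution, the arrival rate or the service rate.

\subsection{Related Work}

One line of work concerns throughput. For finitely many job types, non-preemptive algorithms that approach the maximum throughput are known~\cite{MS14,PG17,CGB25}. For infinitely many types, the closest work after~\cite{PG19} is by Yao, Kowalik and Grosof~\cite{YKG26}. They construct throughput-optimal \emph{families} of policies for a server with several resources, when the requirements have a Lipschitz density. The member of the family is chosen using the load and the distribution, and their smallest configuration sets need further assumptions on the density. We treat one resource, but use one algorithm for all loads and distributions, and bound its queue uniformly in the distribution.

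A second line minimizes the number of occupied servers when infinitely many are available and there are finitely many job types. Stolyar and Zhong~\cite{SZ} obtain an optimality gap sublinear in the scale of the system. Hong, Xie and Wang~\cite{HXW} obtain a square-root gap. Our lower bound shows that, with continuous sizes, a square-root reserve does not remove queueing.

Our techniques come from the probabilistic analysis of packing. Coffman and Leighton~\cite{CL89} ran Best-Fit on a fixed partition of a linear memory, and used up-right matching~\cite{LS89,RT88} to bound the wasted space by $O(\sqrt N\log^{3/4}N)$ when $N$ items are stored on average. Our containers follow their idea. Rhee and Talagrand~\cite{RT93} used past items as a template for future ones in online bin packing without departures. Shah and Tsitsiklis~\cite{ST08} proved an $O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$ queue bound for uniform sizes when a fresh bin arrives at each time. Stalling a server and rotating among precomputed configurations appear in~\cite{PG17} and~\cite{CGB25}, respectively. The nested triangles in our lower bound are due to Shor~\cite{Shor86}. The main new steps are a pathwise queue bound for reusable containers, and a charging argument that applies to every policy, whether or not it uses containers.

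\subsection{Main Contributions}

The results below are for the model of~\cite{PG19}: one resource, identical servers and geometric service times.
\begin{itemize}[leftmargin=6mm]
\item[\bf 1.] \textbf{Full Throughput.} The algorithm BF-C raises the guarantee from $\frac23\rho^\star$ to $\rho^\star$. It needs no minimum job size and no regularity of the distribution (Theorem~\ref{thm:main}(i)). We also show that the factor $1/2$ for BF-J/S is tight, which was left open in~\cite{PG19} (Proposition~\ref{prop:bf}).
\item[\bf 2.] \textbf{Distribution-Free Queue Bounds.} Under Poisson arrivals, $O(\log^2L)$ spare servers give a long-run average queue that is nearly linear in $1/(1-\rho/\rho^\star)$. With $O(\sqrt L\log^{3/4}L)$ spare servers, it vanishes faster than any power of $L$ (Theorem~\ref{thm:main}(ii),(iii)).
\item[\bf 3.] \textbf{A Matching Lower Bound.} For Poisson arrivals, sizes uniform on $(1/3,2/3)$ and mean service time at least $\sqrt L$ time slots, no policy keeps the average queue bounded as $L\to\infty$ with $o(\sqrt L\log^{3/4}L)$ spare servers (Theorem~\ref{thm:lower}).
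\end{itemize}

\section{System Model and Definitions}

\subsubsection*{Cluster and Job Model}
There are $L$ servers of capacity one. Job sizes are i.i.d.\ copies of a variable $R$ with an arbitrary distribution $F_R$ on $(0,1]$. A job runs on one server, and the sizes of the jobs on a server must sum to at most one.

\subsubsection*{Queueing Model}
The system starts empty. In time slot $t=1,2,\dots$, first $A(t)$ jobs arrive. The $A(t)$ are i.i.d., independent of the sizes, with mean $\lambda>0$ and finite variance. Next the policy places some waiting jobs, and $Q(t)$ denotes the number left waiting. Finally each job in service leaves independently with probability $\mu\in(0,1]$. A policy sees job sizes, but it cannot foresee departures, and it never preempts or moves a job.

\subsubsection*{Stability and Spare Capacity}
The workload is $\rho=\lambda/\mu$. It is \emph{supportable} if some policy is \emph{stable}, that is, has $\limsup_t\E Q(t)<\infty$. The supremum $\rho^\star$ of the supportable workloads depends only on $F_R$ and $L$, and is proportional to $L$~\cite[Sec.~III]{PG19}. For finitely many sizes with probability vector $\mathbf P$,
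\begin{equation}\label{eq:finite}
\rho^\star=\sup\{\rho:\ \rho\mathbf P\le L\mathbf x\text{ for some }\mathbf x\in\mathrm{Conv}(\mathcal K)\},
\end{equation}
where $\mathcal K$ is the set of \emph{configurations}, the vectors of job counts that fit in one server. For $\rho<\rho^\star$ we put
\[
\epsilon=1-\frac{\rho}{\rho^\star},\qquad \Delta=\epsilon L,\qquad
\Qbar=\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\E Q(\tau).
\]
We call $\Delta$ the \emph{spare capacity}. It is the number of servers beyond the fractional minimum that the workload requires.

An algorithm is \emph{oblivious} if it is given only $L$ and what it has observed. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. In running times, arithmetic on job sizes has unit cost.

\section{Maximum Supportable Workload and Fractional Packing}

For a finite list $S$ of sizes, let $\LP(S)$ be the least total weight of a nonnegative combination of configurations that covers $S$.

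\begin{fact}[Karmarkar and Karp~\cite{KK82}]\label{fact:kk}
There are an absolute constant $\kappa$ and a deterministic polynomial-time algorithm, KK, that packs any list $S$ into at most $\LP(S)+\kappa\log_2^2(2+\LP(S))$ unit bins.
\end{fact}

Our algorithm's analysis uses $\rho^\star$ only through the next lemma.

\begin{lemma}\label{lem:lp}
We have $\rho^\star\E R\le L$. If a list $S$ has at most $a\,\Prob(R>x)$ items larger than $x$ for every $x\ge0$, then $\LP(S)\le aL/\rho^\star$.
\end{lemma}
\begin{proof}
Take a stable policy at a supportable workload $\rho'$. Arrival and departure rates balance. Hence the long-run mean total size in service is $\rho'\E R\le L$, and for $z>0$ the long-run mean number of jobs of size at least $z$ in service is $\rho'\Prob(R\ge z)$.

Let $z_1<\dots<z_n$ be the sizes occurring in $S$. Round each job down to one of these, ignoring jobs below $z_1$. Average the servers' configurations over time, pass to a convergent subsequence, and multiply by $a/\rho'$. This gives a fractional packing of weight $aL/\rho'$ with $a\Prob(R\ge z_i)$ items of size at least $z_i$, for each $i$. The list $S$ has at most that many such items, so shrinking or deleting items yields a fractional packing of $S$. Let $\rho'$ tend to $\rho^\star$.
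\end{proof}

\section{Container Based Scheduling}

\subsection{Limit of Best-Fit on Servers}

BF-J/S~\cite{PG19} refills a server after a departure by repeatedly taking the largest waiting job that fits. It then sends each remaining new job to the tightest server that can hold it. The next result shows that jobs of negligible total size can make it waste half of a server.

\begin{proposition}\label{prop:bf}
Let $L=1$, $\mu<1$ and $0<a<1/10$. There is an instance with Poisson arrivals, three job sizes and $\rho\le(\frac12+4a)\rho^\star$ on which BF-J/S is unstable.
\end{proposition}
\begin{proof}
Give the sizes $1/2$, $3/5$ and $a/n$ the workloads $1+a$, $a$ and $n$, for a large integer $n$. Serving one size at a time takes a fraction $(1+a)/2+a+n/\lfloor n/a\rfloor\le\frac12+4a$ of the time. So the bound on $\rho$ follows from~\eqref{eq:finite}.

Call a time slot \emph{double} if two jobs of size $1/2$ are in service. BF-J/S never leaves a job waiting that fits. In any other slot the server therefore holds at least $\min(A',n)$ tiny jobs, where $A'\sim\mathrm{Poisson}(\mu n)$ counts the tiny arrivals in that slot. All of them must leave for the next slot to be double. Thus at any time the probability of a change from non-double to double is at most $q_n=\E\mu^{\min(A',n)}$, and $q_n\to0$.

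A double slot is followed by a non-double one if both jobs leave and a job of size $3/5$ arrives. This has probability $p=\mu^2(1-e^{-\mu a})$. The two kinds of change alternate, so the long-run mean fraction of double slots is at most $q_n/p$, which is below $a/2$ for large $n$. Jobs of size $1/2$ then leave at rate at most $\mu(1+a/2)$ and arrive at rate $\mu(1+a)$.
\end{proof}

\subsection{BF-C (Best-Fit on Containers) Algorithm}

A \emph{container} is a reserved part of a server that holds at most one job, of size at most its own. BF-C chooses containers to match the profile $G(x)=\rho\,\Prob(R>x)$, and applies Best-Fit to them.

A \emph{trial} is one time slot spent in service by one job. At the end of slot $t$, let $\hat\mu$ be the number of departures divided by the number of trials so far, and let
\[
\hat G(x)=\frac{\#\{\text{jobs larger than $x$ that arrived by slot $t$}\}}{t\hat\mu}.
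\]
Let $K\ge0$ be the least integer with $\hat G(0)\le2^KL$. Jobs and containers are divided by size into \emph{classes} $I_k=(2^{-k-1},2^{-k}]$ for $0\le k<K$, and $I_K=(0,2^{-K}]$. Put $G_k(x)=\rho\,\Prob(R\in I_k,R>x)$ and $\rho_k=G_k(0)$. Their estimates $\hat G_k$ and $\hat\rho_k$ are defined like $\hat G$, counting only jobs of class $k$. Let $w_k=2^k/(k+1)^2$, and note that $w_k\ge4/9$.

\begin{definition}[Container list]\label{def:list}
For a margin $\alpha\in\{\frac12,\frac14,\dots\}$, let $T$ be the least positive integer with $\alpha TL\ge\log_2^2(2TL)$. The list $S_\alpha$ consists of
\begin{itemize}
\item \emph{base containers}, exactly $\lfloor T\hat G(x)\rfloor$ of which are larger than $x$, for every $x\ge0$;
\item $\lceil T\alpha(\hat\rho_k+Lw_k)\rceil+1$ \emph{reserve containers} of size $2^{-k}$, for each $k\le K$.
\end{itemize}
With $m=|S_\alpha|$, put $H_0=\lceil(2/\hat\mu)\log(4m/\alpha)\rceil$ and $H=4H_0/\alpha$.
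\end{definition}

BF-C works in \emph{epochs} $(t,2t]$, for $t=1,2,4,\dots$.
\begin{enumerate}[leftmargin=6mm]
\item \emph{Setting the plan.} At the end of slot $t$, take the largest $\alpha$ such that $TH\le t^{1/3}$ and KK packs $S_\alpha$ into at most $TL$ bins. Give each server $T$ bins, some possibly empty, called its \emph{layouts}. If there has been no departure or no $\alpha$ qualifies, use the \emph{default plan}: one class, $T=1$, and one container of size one per server. Slot $1$ also uses the default plan. In each epoch, no job is placed until the cluster has emptied, and then the plan starts.
\item \emph{Opening containers.} If $T=1$, all containers are always open. Otherwise each server visits its layouts cyclically, for a \emph{frame} of $H$ slots each. It accepts no job during the first $H_0$ slots of a frame. If it is then empty, the containers of the current layout are open for the rest of the frame. If not, they stay closed.
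\item \emph{Job scheduling.} A container is \emph{available} if it is open and empty. In each slot the available containers are examined in increasing order of size, with ties in a fixed order. Each takes the largest waiting job of its class that fits in it, if there is one.
\end{enumerate}

\begin{remark}[Complexity]
With balanced search trees, step 3 takes logarithmic time per job: repeatedly find the first available container of a class that fits its smallest waiting job. Up to time $t$, step 1 runs $O(\log t)$ times. We have $m\le CT(\hat G(0)+L)$, and $\hat G(0)$ is at most the square of the number of arrivals. So planning always takes time polynomial in $t$, $L$ and the number of arrivals. By Lemmas~\ref{lem:plan} and~\ref{lem:good}, with probability tending to one the search stops at some $\alpha\ge c\epsilon$. Apart from sorting the observed sizes, the time is then polynomial in $L$, $\rho$ and $1/\epsilon$.
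\end{remark}

\begin{remark}
The $2/3$ barrier of~\cite[Prop.~2]{PG19} concerns rounding by a partition fixed in advance. It does not apply to BF-C, whose base containers have the sizes of observed jobs.
\end{remark}

\subsection{Throughput and Queue Size Guarantees}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that, for every $L$, $F_R$, $\mu$ and $\rho<\rho^\star$, BF-C has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The system is stable.
\item If arrivals are Poisson and $\Delta\ge C\log^2(2L)$, then $\Qbar\le C\epsilon^{-1}\log^{5/2}(2/\epsilon)$.
\item If arrivals are Poisson and $\Delta\ge C\sqrt L\log^{3/4}(2L)$, then $\Qbar\le\exp(-c\Delta^2/L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We outline the argument here; the full proof is in Appendices~\ref{app:plan}--\ref{app:main}. Once the estimates are accurate, the plan provides more containers above every size threshold than the workload needs. Tracing Best-Fit backwards in time bounds the queue by the excess of arrivals over available containers along a monotone sequence of thresholds. This gives (i). In (ii) and (iii) we have $T=1$, so servers do not rotate. A second backward path, which follows the empty containers, shows that a job waits only if the excess uses up a constant fraction of the reserve. The up-right matching bound controls the excess along all paths at once.
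\end{proof}

\section{Fundamental Limit on Spare Capacity}

The threshold in Theorem~\ref{thm:main}(iii) cannot be lowered by knowing the traffic or by abandoning containers.

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,\frac12)$ there are $c_\beta>0$ and $L_\beta$ with the following property. Let $L\ge L_\beta$ and $\mu\le L^{-1/2}$, let arrivals be Poisson, and let $R$ be uniform on $(\frac13,\frac23)$. If $0<\Delta\le c_\beta\sqrt L\log^{3/4}L$, then every policy has
\[
\Qbar\ge L^{1/2-\beta}.
\]
This includes randomized policies that know $F_R$, $\lambda$ and $\mu$.
\end{theorem}
\begin{proof}
We inspect each job at a time that increases with its size. For a well-chosen inspection curve, the expected number of jobs found in the system exceeds $\rho$ by order $\sqrt L\log^{3/4}L$. A server contributes more than two inspected jobs only by replacing a job with a larger one, which requires unused capacity or an emptying. So on average only $2L+O(\Delta+\sqrt L)$ jobs are found in service, and the others are waiting. The full proof is in Appendix~\ref{app:lower}.
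\end{proof}

Theorems~\ref{thm:main}(iii) and~\ref{thm:lower} together give the following.

\begin{corollary}
Under Poisson arrivals, the spare capacity needed to make $\Qbar\to0$ as $L\to\infty$, uniformly over $F_R$ and $\mu$, is $\Theta(\sqrt L\log^{3/4}L)$. The order is the same for oblivious and for fully informed policies.
\end{corollary}

Taking $\Delta=\sqrt L$ in Theorem~\ref{thm:lower} also shows that the power of $1/\epsilon$ in Theorem~\ref{thm:main}(ii) cannot be reduced.

\section{Discussion and Open Problems}

With one resource, ignorance of the traffic costs no throughput, and at most a constant factor in worst-case spare capacity. Our queue bounds are long-run averages. The learning period depends on the instance, and emptying the cluster at each epoch causes a temporary backlog. An implementation would reconfigure servers gradually and would probably replace KK by a simpler packing routine. We have not evaluated BF-C experimentally.

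We do not know the best logarithmic factors in Theorem~\ref{thm:main}(ii). Theorem~\ref{thm:lower} assumes that time slots are short relative to service times, and the threshold for fixed $\mu$ may be smaller. Several resources, general service times and drifting distributions are not covered.

\appendix[Proofs]

In Appendices~\ref{app:plan}--\ref{app:main}, the notation $O(\cdot)$ hides constants that may depend on the instance but not on time. The constants $C,c$ remain absolute.

\subsection{Properties of the Plan}\label{app:plan}

Let $\alpha_0$ be the largest power of $1/2$ not exceeding $\epsilon/(12+4\kappa)$. Put $\eta=\alpha_0L/20$ and $\delta=\mu\eta$. The estimates are \emph{accurate} if $\sup_x|\hat G(x)-G(x)|\le\eta$ and $\mu/2\le\hat\mu\le2\mu$.

\begin{lemma}\label{lem:plan}
There are $t_0,m_0$, depending on the instance, such that accurate estimates at a time $t\ge t_0$ give a plan with $\alpha\ge\alpha_0$ and $m,T,H\le m_0$. Let $M_k(x)$ be its number of class-$k$ containers larger than $x$, and let $s_k=\alpha(\rho_k+Lw_k/2)$. Then
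\begin{equation}\label{eq:cover}
M_k(x)\ge T\big(G_k(x)+s_k\big)\qquad\text{for }0\le x<2^{-k}.
\end{equation}
If $\alpha_0L\ge\log_2^2(2L)$, then also $T=1$ and $s_k\ge c\epsilon M_k(0)$.
\end{lemma}
\begin{proof}
Consider $\alpha=\alpha_0$. Remove the $\lceil T\eta\rceil$ largest base containers, or all of them if there are fewer. At most $TG(x)$ of the rest exceed $x$. By Lemma~\ref{lem:lp}, the base containers have $\LP$ value at most $TL(1-\epsilon)+T\eta+1$.

Next, $|\hat G_k-G_k|\le2\eta$. So $\sum_{k<K}2^{-k}\hat\rho_k\le2\rho\E R+4\eta\le3L$, while $2^{-K}\hat\rho_K\le L$ and $\sum_k2^{-k}w_k<2$. Reserve containers of size $2^{-k}$ fit $2^k$ to a bin, so they add at most $6\alpha_0TL+4$. Since $\alpha_0TL\ge\log_2^2(2TL)\ge1$,
\[
\LP(S_{\alpha_0})\le TL(1-\epsilon+12\alpha_0)\le TL.
\]
By Fact~\ref{fact:kk}, KK exceeds the $\LP$ value by at most $4\kappa\log_2^2(2TL)\le4\kappa\alpha_0TL$, so it uses at most $TL$ bins. For accurate estimates and $\alpha\ge\alpha_0$, the numbers $m,T,H$ are $O(1)$. Hence $\alpha_0$ qualifies for large $t$.

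For the selected $\alpha$ and $x<2^{-k}$, Definition~\ref{def:list} gives
\[
M_k(x)\ge T\hat G_k(x)+T\alpha(\hat\rho_k+Lw_k)\ge T\big(G_k(x)+\alpha\rho_k+\alpha Lw_k-3\eta\big).
\]
As $3\eta\le\alpha Lw_k/2$, this proves~\eqref{eq:cover}. If $\alpha_0L\ge\log_2^2(2L)$, then $T=1$ by definition, and $M_k(0)\le\hat\rho_k+\alpha(\hat\rho_k+Lw_k)+3\le C(\rho_k+Lw_k)\le Cs_k/\epsilon$.
\end{proof}

Call the epoch $(t,2t]$ \emph{good} if $t\ge t_0$, the estimates at $t$ are accurate, and at most $m_0$ jobs remain in service at the end of slot $t$.

\begin{lemma}\label{lem:good}
The epoch $(t,2t]$ fails to be good with probability $O(1/t)$. For Poisson arrivals this probability is $O(1/t^2)$.
\end{lemma}
\begin{proof}
Cut $(t/2,t]$ into blocks of $2\lceil t^{1/3}\rceil$ slots. If a job arrives in the first slot of a block, then the block contains a trial, whatever the plan. Otherwise the cluster would be empty throughout the block, and every container would become available during it. But the largest container of the job's class fits that job, a contradiction.

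Except with probability $O(t^{-2})$, there are therefore at least $\sqrt t$ trials and $\sqrt t$ arrivals by time $t$. The successive trial outcomes are i.i.d., and so are the successive sizes. Apply the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, summed over all sample sizes of at least $\sqrt t$. They show that $\hat\mu$ and the empirical size distribution are within any fixed tolerance, except with probability $O(t^{-2})$. The empirical arrival rate misses a fixed tolerance with probability $O(1/t)$ by Chebyshev's inequality, and $O(t^{-2})$ in the Poisson case. This bounds the probability of inaccurate estimates.

If $t\ge2t_0$ and the estimates at $t/2$ are accurate, more than $m_0$ jobs can remain at time $t$ only if a job placed by time $t/2$ is still in service. This has probability at most $\lambda t(1-\mu)^{t/2}$.
\end{proof}

\subsection{Stability Under One Plan}\label{app:stab}

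In this subsection and the next, we condition on the history up to the start of a good epoch's plan. We renumber time so that the plan starts in slot $1$, and imagine that it runs forever. We fix one class and drop its index. Thus $G$, $s$ and $Q(t)$ refer to that class, and $Q(0)$ is its initial backlog.

Number the containers of each layout by positions in $\{1,\dots,m\}$. Give each position of each server an independent Bernoulli$(\mu)$ \emph{mark} in each slot. A mark in slot $\tau$ means that the job holding that position in slot $\tau-1$, if any, has left. This generates the correct service times.

Let $z_1\le\dots\le z_M$ be the class's container sizes in order of examination. Put $z_0=0$ and $\mathcal B=\{b\ge0:z_b<z_M\}$. Every job of the class has size at most $z_M$. By~\eqref{eq:cover},
\begin{equation}\label{eq:index}
M-b\ge T(G(z_b)+s)\qquad(b\in\mathcal B).
\end{equation}
In slot $\tau$, let $A_\tau(b)$ count the class's arrivals larger than $z_b$, and let $V_\tau(b)$ count its available containers with index above $b$.

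\begin{lemma}\label{lem:path}
For each $t\ge0$ there are $\sigma\in\{0,\dots,t\}$ and $b_{\sigma+1}\ge\dots\ge b_t$ in $\mathcal B$ such that
\[
Q(t)\le\ind\{\sigma=0\}Q(0)+\sum_{\tau=\sigma+1}^t\big(A_\tau(b_\tau)-V_\tau(b_\tau)\big).
\]
\end{lemma}
\begin{proof}
Let $Q_\tau(b)$ count the jobs larger than $z_b$ left waiting in slot $\tau$. Given $b$, let $b'$ be the largest index above $b$ of an available container that did not receive a job larger than $z_b$. Put $b'=b$ if there is none. If $b'>b$, no job with size in $(z_b,z_{b'}]$ was waiting when $b'$ was examined. In either case, every available container above $b'$ received a job larger than $z_{b'}$, and
\[
Q_\tau(b)=Q_\tau(b')\le Q_{\tau-1}(b')+A_\tau(b')-V_\tau(b').
\]
Start from $\tau=t$ and $b=0$, and iterate backwards with $b_\tau=b'$. If $b'\notin\mathcal B$, then $Q_\tau(b)=0$ and we stop with $\sigma=\tau$. If this never happens, $\sigma=0$.
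\end{proof}

\begin{lemma}\label{lem:stab}
We have $Q(t)\le(Q(0)-\delta t)^++Z_t$, where $Z_t\ge0$ and $\E Z_t=O(1)$ uniformly over the plans of good epochs.
\end{lemma}
\begin{proof}
We first define $B_\tau(b)\le V_\tau(b)$ from the marks alone. If $T=1$, let it count the marked containers above $b$.

If $T>1$, call a frame of a server \emph{clean} if each of its $m$ positions is marked at least once in the first $H_0$ slots. The server opens in a clean frame. A frame is unclean with probability at most $me^{-\mu H_0}\le\alpha/4$. Let $B_\tau(b)=0$ during the first $H_0$ slots of a frame. In the remaining slots, let it count the marked containers above $b$ in the current layouts of servers with clean frames.

The sums of $B_\tau(b)$ over successive cycles of $TH$ slots are i.i.d.\ and bounded. For $b\in\mathcal B$, their mean per slot is at least
\[
(1-\alpha/4)^2\mu\frac{M-b}{T}\ge(1-\alpha/2)\,\mu\Big((1+\alpha)G(z_b)+\frac{2\alpha L}9\Big)\ge\mu G(z_b)+2\delta .
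\]
Also $\E A_\tau(b)=\mu G(z_b)$.

Let $S_b(v)$ be the sum of $A_\tau(b)-B_\tau(b)$ over $t-v<\tau\le t$, minus $v$ times its long-run mean per slot. Up to an $O(1)$ error, it is the sum of two centered random walks with finite variance, one indexed by slots and one by cycles. For such a walk $S'$ with step variance $\varsigma^2$ and any $a>0$, Kingman's inequality~\cite{King62} gives $\E\sup_n(S'_n-an)\le\varsigma^2/(2a)$. Hence
\[
\Xi_b=\max_{0\le v\le t}\Big(|S_b(v)|-\frac{\delta v}{2M}\Big)
\]
has mean $O(1)$. The path in Lemma~\ref{lem:path} has at most $M$ constant pieces, with distinct values of $b$. With $u=t-\sigma$, its sum is therefore at most
\[
\sum_{b\in\mathcal B}(2\Xi_b+\delta u/M)-2\delta u\le2\sum_{b\in\mathcal B}\Xi_b-\delta u .
\]
Take $Z_t=2\sum_b\Xi_b$.
\end{proof}

\subsection{Queue Size Under a Static Plan}\label{app:static}

Put $\psi(x)=\sqrt x\log^{3/4}(x+2)$.

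\begin{fact}[Up-right matching~\cite{LS89,RT88}]\label{fact:match}
Take $n$ blue and $n$ red points, independent and uniform in the unit square. Match as many blue points as possible to distinct red points lying above them and to their right. The expected number of unmatched blue points is at most $C\psi(n)$.
\end{fact}

\begin{lemma}\label{lem:disc}
Let $(Y_{\tau,i})$ be a finite rectangular array of independent Poisson or binomial variables. Suppose that the means depend only on $i$ and that the total mean is at most $\nu$. Define the \emph{discrepancy}
\[
Z=\max\Big|\sum_{\tau\in J}\sum_{i>b_\tau}(Y_{\tau,i}-\E Y_{\tau,i})\Big|,
\]
where $J$ ranges over intervals and $(b_\tau)$ over monotone sequences. Then
\[
\log\E e^{\theta Z}\le C\big(1+\theta\psi(\nu)+\theta^2\nu\big)\qquad(0\le\theta\le1).
\]
\end{lemma}
\begin{proof}
We may assume that the total mean equals $\nu$. A binomial variable is dominated in convex order by a Poisson variable of the same mean, and $e^{\theta Z}$ is convex in each entry. So we may also assume that all entries are Poisson. Realize them as the counts of $N\sim\mathrm{Poisson}(\nu)$ uniform points in the cells of a grid on the unit square. Let $Z_n$ be the maximum of $|\text{count}-n\cdot\text{area}|$ over the summation regions when there are $n$ points. Then $Z\le Z_N+|N-\nu|$.

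If a set is closed under moving up and right, its blue count minus its red count is at most the number of unmatched blue points. Average over either color and apply Jensen's inequality and Fact~\ref{fact:match}. This bounds the expected maximum of $|\text{count}-n\cdot\text{area}|$ over such sets by $C\psi(n)$. Up to reflection, every summation region is the difference of two nested sets of this kind. So $\E Z_n\le C\psi(n)$.

Moving one point changes $Z_n$ by at most one, and the bounded-differences inequality gives $\log\E e^{\theta Z_n}\le C\theta\psi(n)+\theta^2n/8$. To finish, average over $N$, using $\psi(N)\le\psi(\nu)+C(1+|N-\nu|)$, $N\le\nu+|N-\nu|$, and $\E e^{C\theta|N-\nu|}\le2e^{C'\theta^2\nu}$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $T=1$, let arrivals be Poisson, and let $0<\gamma\le s/M$. With $h=\lfloor s/2\rfloor$,
\[
Q(t)\le(Q(0)-\delta t)^++(X_t-h)^+,
\]
where $X_t\ge0$ and $\log\E e^{c\gamma X_t}\le C\log^{3/2}(2/\gamma)$.
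\end{lemma}
\begin{proof}
\textbf{Step 1: following the empty containers.}
Here ``empty in slot $\tau$'' means empty after the placements of that slot. All containers are empty in slot $0$. Take the $h$ highest containers that are empty in slot $\tau-1$. If there are fewer than $h$, add others by a fixed rule; this is possible since $M\ge s$. Let $W_\tau$ count the marks of these $h$ containers in slot $\tau$. They are chosen before those marks are drawn, so the $W_\tau$ are i.i.d.\ Binomial$(h,\mu)$.

Suppose that $t\ge1$ and $Q(t)>0$; otherwise the queue bound is trivial. Put $b_{t+1}=M$. For $\tau=t,\dots,1$, let $b_\tau$ be the largest index at most $b_{\tau+1}$ of a container empty in slot $\tau$, or $0$ if there is none. A job is waiting in slot $t$, so $b_t\in\mathcal B$. Hence $b_1\le\dots\le b_t$ all lie in $\mathcal B$.

Let $\phi_\tau$ count the containers above $b_{\tau+1}$ that are empty in slot $\tau$. For $\tau\ge1$, this is also the number empty above $b_\tau$. We have $\phi_t=0$, and $\phi_0=M-b_1\ge h$ by~\eqref{eq:index}.

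Let $P_\tau$ be the number of jobs placed above $b_\tau$ in slot $\tau$. If $b_\tau>0$, that container found no job that fits. So in all cases, these jobs and the jobs left waiting are larger than $z_{b_\tau}$, and
\[
Q(\tau)+P_\tau\le Q(\tau-1)+A_\tau(b_\tau).
\]
Let $W'_\tau$ count the marks on the $\phi_{\tau-1}$ containers above $b_\tau$ that were already empty. Then $\phi_\tau=\phi_{\tau-1}+B_\tau(b_\tau)-W'_\tau-P_\tau$, and so
\begin{equation}\label{eq:step}
Q(\tau)-\phi_\tau\le Q(\tau-1)-\phi_{\tau-1}+A_\tau(b_\tau)-B_\tau(b_\tau)+W'_\tau .
\end{equation}
Let $\sigma<t$ be the last time with $\phi_\sigma\ge h$. Then $W'_\tau\le W_\tau$ for $\sigma+2\le\tau\le t$, and $W'_{\sigma+1}\le W_{\sigma+1}+\phi_\sigma-h$. Summing~\eqref{eq:step} gives
\begin{equation}\label{eq:second}
Q(t)\le Q(\sigma)-h+\sum_{\tau=\sigma+1}^t\big(A_\tau(b_\tau)-B_\tau(b_\tau)+W_\tau\big).
\end{equation}

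\textbf{Step 2: joining the two paths.}
Bound $Q(\sigma)$ by Lemma~\ref{lem:path}, using $V_\tau\ge B_\tau$. This gives a starting time $\sigma'\le\sigma$ and another monotone path. Add the nonnegative terms $W_\tau$ for $\sigma'<\tau\le\sigma$, and put $u=t-\sigma'$.

Consider three arrays over the last $u$ slots: the class's arrivals by size interval $(z_{i-1},z_i]$, the marks by container, and the single row $(W_\tau)$. Let $Z^A,Z^B,Z^W$ be their discrepancies, and put $Z(u)=2Z^A+2Z^B+Z^W$. For each fixed $b\in\mathcal B$, the mean of $A_\tau(b)-B_\tau(b)+W_\tau$ is at most $-\mu s/2$, by~\eqref{eq:index}. Therefore~\eqref{eq:second} gives
\[
Q(t)\le\ind\{u=t\}Q(0)-h+Z(u)-\mu su/2 .
\]
Since $\mu s/4\ge\delta$, the queue bound holds with $X_t=\max_{0\le u\le t}(Z(u)-\mu su/4)$.

\textbf{Step 3: the exponential moment.}
Extend $Z$ to real $u\ge0$ by $Z(u)=Z(\min(\lfloor u\rfloor,t))$. It is nondecreasing. Each array has total mean at most $\nu=\mu Mu$. By H\"older's inequality, the bound of Lemma~\ref{lem:disc} holds for $Z(u)$ when $\theta\le1/6$.

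For $j\ge0$ put $\nu_j=2^j/\gamma^2$ and $u_j=\nu_j/(\mu M)$. As $s\ge\gamma M$,
\[
X_t\le\frac1{8\gamma}+\max_{j\ge0}\big(Z(u_j)-\gamma\nu_j/8\big).
\]
Note that $\gamma\le1$. For $\theta=c_0\gamma$, with $c_0$ a small absolute constant,
\begin{align*}
\log\E e^{\theta(Z(u_j)-\gamma\nu_j/8)}
&\le C+Cc_02^{j/2}\big(j+\log(2/\gamma)\big)^{3/4}+Cc_0^22^j-c_02^j/8\\
&\le C\log^{3/2}(2/\gamma)-c_02^j/32 .
\end{align*}
The last step uses the arithmetic--geometric mean inequality. Exponentiate and sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We return to the original time and the total queue. Let $N(t)$ count all arrivals by slot $t$.

\textbf{Part (i).}
In a good epoch $(2^e,2^{e+1}]$, the time $Y$ needed to empty the cluster is the maximum of at most $m_0$ geometric variables. Both $Y$ and the number of arrivals during it have second moment $O(1)$. Sum Lemma~\ref{lem:stab} over the $O(1)$ classes. For $t$ in the epoch, this gives
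\begin{equation}\label{eq:epoch}
Q(t)\le\big(Q(2^e)-\delta(t-2^e)\big)^++Z'_t .
\end{equation}
Here $Z'_t\ge0$ includes $\delta Y$ and the arrivals during emptying, and has conditional mean $O(1)$.

Fix $j$ with $\delta(2^j-1)\ge2\lambda$. If this epoch and the $j$ before it are good, iterating~\eqref{eq:epoch} bounds $Q(t)$ by $(N(2^{e-j})-2\lambda2^{e-j})^+$ plus $j+1$ terms $Z'$. The complementary event has probability $O(1/t)$ by Lemma~\ref{lem:good}. On it we use $Q(t)\le2\lambda t+(N(t)-2\lambda t)^+$. For every $v\ge1$,
\[
\E(N(v)-2\lambda v)^+\le\frac{\mathrm{Var}\,N(v)}{4\lambda v}=O(1).
\]
Hence $\sup_t\E Q(t)<\infty$.

\textbf{Parts (ii) and (iii).}
With $C$ large, either hypothesis implies $\alpha_0L\ge\log_2^2(2L)$. By Lemma~\ref{lem:plan}, good epochs have $T=1$, and Lemma~\ref{lem:static} applies to all classes with $\gamma=c\epsilon$. We may then take $Z'_t$ in~\eqref{eq:epoch} to have second moment $O(1)$. The argument above, with Poisson tails and failure probability $O(t^{-2})$, now gives $\sup_t\E Q(t)^2<\infty$.

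Consequently, each of the following contributes $O(1)$ per epoch to $\sum_t\E Q(t)$:
\begin{itemize}
\item the event that the epoch is not good, by Cauchy--Schwarz;
\item the emptying period of a good epoch, again by Cauchy--Schwarz;
\item the terms $(Q(0)-\delta t)^+$ of Lemma~\ref{lem:static}, whose sum over $t\ge1$ is at most $Q(0)^2/\delta$.
\end{itemize}
There are only $O(\log t)$ epochs up to time $t$, so these contributions do not affect $\Qbar$.

Let $\Lambda=\log^{3/2}(2/\epsilon)$. Lemma~\ref{lem:static} and Jensen's inequality give $\E X_t\le C\Lambda/\epsilon$. Also $x^+\le e^{\theta x}/\theta$ for $\theta>0$, and $s_k\ge c\Delta2^{k/2}$. Bounding $\E(X_t-h)^+$ in these two ways, we obtain
\begin{equation}\label{eq:sum}
\Qbar\le\frac C\epsilon\sum_{k\ge0}\min\Big\{\Lambda,\ \exp\big(C\Lambda-c\epsilon\Delta2^{k/2}\big)\Big\}.
\end{equation}

In (ii) we have $\Delta\ge1$, so the exponential is at most $e^{-k}$ for $k\ge C\log(2/\epsilon)$. Bounding the earlier terms by $\Lambda$ proves (ii).

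In (iii) we have $1/\epsilon\le L$, and $\epsilon\Delta=\Delta^2/L$ is at least a large constant times $\log^{3/2}(2L)$. The factors $C/\epsilon$ and $e^{C\Lambda}$ in~\eqref{eq:sum} are thus absorbed, and $\Qbar\le\exp(-c\Delta^2/L)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need a version of Shor's construction~\cite{Shor86} in which the curve belongs to a small family and stays near the diagonal.

\begin{lemma}\label{lem:curve}
Let $p,r$ be positive integers, and let $\Pi$ be a Poisson process of intensity $\nu\ge96\sqrt r\,(p2^r)^2$ on the unit square. There is a deterministic family $\mathcal F$ of continuous piecewise linear functions $f:[0,1]\to[0,1]$, with $\log|\mathcal F|\le p2^r$, slopes in $[\frac12,\frac32]$ and $|f(y)-y|\le1/p$, with the following property. One can choose $f\in\mathcal F$ as a function of $\Pi$ so that
\[
\E\Big[\#\{\text{points of $\Pi$ below }f\}-\nu\int_0^1f\Big]\ge c\sqrt\nu\,r^{3/4}.
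\]
\end{lemma}
\begin{proof}
Put $\zeta=1/(8\sqrt r)$. A \emph{triangle} is given by an interval $I$, an affine \emph{base} $\ell$ on $I$, and a sign $\chi$. It is the region between $\ell$ and $\ell'=\ell+\chi\zeta\,\mathrm{dist}(\cdot,\partial I)$. Start with $p$ equal intervals, base $\ell(y)=y$ and sign $+1$.

In each of $r$ rounds, replace every triangle by two children, one on each half of its interval. There are two options: \emph{keep} gives the children base $\ell$ and sign $\chi$, and \emph{switch} gives them base $\ell'$ and sign $-\chi$. Children lie inside their parent. Call a triangle \emph{active} if the slope of its base is within $1/4$ of $1$. Inactive triangles always keep. The final bases form $f$. There are fewer than $p2^r$ binary choices, and the bounds on the slopes and on $|f(y)-y|$ follow from the construction.

To choose between the options, map the triangle affinely to $\{0\le v\le\min(x,1-x)\}$. On the left half, the children under keep and switch are, respectively,
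\[
\{0\le v\le\min(x,\tfrac12-x)\}\quad\text{and}\quad\{\max(0,2x-\tfrac12)\le v\le x\}.
\]
The \emph{kite} consists of $\{x\le\frac12,\ \frac12-x<v<2x-\frac12\}$ and its mirror image. It is disjoint from all possible children and lies between the two options. So the choice decides whether the kite ends up below or above $f$. Its area in the original coordinates is $\zeta|I|^2/12$. For an active triangle, reveal the number of points in the kite, and put the kite below $f$ exactly when this number exceeds its mean.

Each revealed kite is disjoint from the earlier ones. Its count is therefore conditionally Poisson with mean $\nu\zeta|I|^2/12\ge1$. The expected positive part of its excess is at least $c|I|\sqrt{\nu\zeta}$. The unrevealed region below $f$ has conditional mean excess zero.

Finally, fix all the choices. The base slope above a uniformly random $y$ is a martingale over the rounds, with increments at most $\zeta$ in absolute value. By Chebyshev's inequality, the inactive intervals in any round have total length at most $16r\zeta^2=1/4$. Each round thus contributes at least $c\sqrt{\nu\zeta}$, and the total is at least $c\sqrt\nu\,r^{3/4}$.
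\end{proof}

We now prove the theorem. Throughout, $L$ is large in terms of $\beta$, and we may assume $\Qbar<\infty$.

\textbf{Step 1: unused capacity.}
A server holds at most two jobs, so $\rho^\star\le2L$. Rounding sizes up to a fine uniform grid and pairing complementary sizes in~\eqref{eq:finite} gives the reverse inequality. Hence $\rho=2L-2\Delta\ge L$.

Let $U(t)$ be the total unused capacity after the placements in slot $t$. Since $\E Q(t-v)\ge\E Q(t)-\lambda v$, the assumption $\Qbar<\infty$ forces $\E Q(t)=o(t)$. The expected total size that leaves in slot $t$ is $\mu(L-\E U(t))$, and the expected total size that arrives is $\lambda/2$. Therefore
\begin{equation}\label{eq:unused}
\frac1t\sum_{\tau\le t}\E U(\tau)\longrightarrow L-\rho/2=\Delta .
\end{equation}

\textbf{Step 2: many jobs are found in the system.}
Describe a job by $(y,a,S)$. Here $y=3R-1$ is uniform on $(0,1)$, so two jobs fit together exactly when $y+y'\le1$. The variable $a$ is uniform on $(t-1,t]$ if the job arrives in slot $t$, and $S$ is its service time. These triples form a Poisson process that does not depend on the policy. Put
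\[
p=\lceil L^{1/2-\beta}\rceil,\qquad r=\lfloor\tfrac\beta2\log_2L\rfloor,\qquad
d=\Big\lceil\frac1{\mu\sqrt L}\Big\rceil,\qquad n=\lceil1/\mu\rceil+d .
\]
Then $p2^r\le2L^{1/2-\beta/2}\le\sqrt L$ and $n+1\le4/\mu$.

For an integer $u\ge1$ and $f\in\mathcal F$, let $g(y)=u+f(y)/\mu$. Define the \emph{inspection slot} $\tau(y)=\lceil g(y)\rceil+d$. It is nondecreasing in $y$ and lies in $J=\{u,\dots,u+n\}$. A job is \emph{counted} if
\[
a\le g(y)\le a+S-1-d .
\]
Under any policy, a counted job is in the system in its inspection slot, and arrived at least $d$ slots earlier. For fixed $f$, the expected number of counted jobs is at least $\lambda\E\min((S-1-d)^+,u)$. As $\lambda(1+d)\le6\sqrt L$, this is at least $\rho-7\sqrt L$ for all large $u$.

Consider the jobs with $u<a\le u+1/\mu$ and $S\ge1/\mu+d+1$. Their points $(y,\mu(a-u))$ form a Poisson process on the unit square, of intensity $\nu\ge\rho(1-\mu)^{1/\mu+d+1}\ge L/4$. Such a job is counted exactly when its point lies below $f$. Choose $f=f_u$ from this process by Lemma~\ref{lem:curve}. The other triples are independent of $f_u$. So, for large $u$,
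\begin{equation}\label{eq:counted}
\E[\text{number of counted jobs}]\ge\rho-7\sqrt L+c\sqrt L\,r^{3/4}.
\end{equation}

\textbf{Step 3: few jobs are found in service.}
Give each server two \emph{seats}; a job keeps one seat throughout its service. Let $e_j$ be the last slot in which job $j$ is in service. An \emph{emptying} occurs when all jobs on a nonempty server leave at the end of the same slot. A \emph{crossing} occurs when a job $j$ leaves while sharing its server with a job $k$ such that
\[
\tau(y_j)\le e_j<\tau(1-y_k).
\]
Let $N_{\rm emp}$ and $N_{\rm cr}(f)$ count these events in $J$. Let $N_{\rm srv}(f)$ count the jobs that are in service in their own inspection slots. We claim that
\begin{equation}\label{eq:charge}
N_{\rm srv}(f)\le2L+N_{\rm cr}(f)+2N_{\rm emp}.
\end{equation}

Among the jobs counted by $N_{\rm srv}(f)$ on one seat, let $i$ and $i'$ be consecutive. Let $j$ be the last occupant of the seat before $i'$ with $\tau(y_j)\le e_j$. It is $i$ or a later occupant. The next occupant $j'$ satisfies $\tau(y_{j'})>e_j$, either because $j'=i'$ or because $\tau(y_{j'})>e_{j'}$. There are two cases.
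\begin{itemize}
\item In slot $e_j$ the other seat holds a job $k$ that is still there when $j'$ starts. Then $y_{j'}\le1-y_k$, so the departure of $j$ is a crossing.
\item In slot $e_j$ the other seat is vacant, or its job leaves before $j'$ starts. Then the server has an emptying in slot $e_j$ or later, before $j'$ starts.
\end{itemize}
In both cases the event occurs in slot $e_i$ or later, and before $i'$ starts. These time ranges lie in $J$ and are disjoint for a given seat. Each crossing is thus charged at most once, and each emptying at most twice. This proves~\eqref{eq:charge}.

A server holding one job has unused capacity above $1/3$. Since $\mu L\le\sqrt L$,
\begin{equation}\label{eq:emp}
\E N_{\rm emp}\le\sum_{t\in J}\big(3\mu\E U(t)+\mu^2L\big)\le3\mu\sum_{t\in J}\E U(t)+4\sqrt L .
\end{equation}

Crossings need more care, because $f_u$ depends on service times. For two jobs $j,k$ sharing a server, let $\omega_{jk}=(1-y_j-y_k)/3$ be its unused capacity. Let
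\[
\Gamma=\sum(2\mu+9\omega_{jk}),
\]
where the sum is over unordered pairs that share a server in some slot of $J$. It does not depend on $f$. Let $P(f)$ count the pairs $(j,t)$ such that $j$ is in service in slot $t\in J$ and its departure then would be a crossing. The slope bound gives $\tau(1-y_k)-\tau(y_j)\le1+9\omega_{jk}/(2\mu)$. Hence $\mu P(f)\le\Gamma$ for every $f$.

For fixed $f$, the pairs $(j,t)$ counted by $P(f)$ are known before the departures of slot $t$. Each produces a crossing independently with probability $\mu$, and $1+\mu(e-1)\le e^{2\mu}$. Successive conditioning gives $\E\exp(N_{\rm cr}(f)-2\mu P(f))\le1$. Summing over $\mathcal F$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:cr}
\E\max_{f\in\mathcal F}N_{\rm cr}(f)\le2\E\Gamma+\log|\mathcal F|\le2\E\Gamma+\sqrt L .
\end{equation}

The pairs present in slot $t$ have total weight at most $2\mu L+9U(t)$ in $\Gamma$. Each of them breaks at the end of that slot with probability at most $2\mu$. Every pair in $\Gamma$ either breaks during $J$ or is present in its last slot. So
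\begin{equation}\label{eq:gamma}
\E\Gamma\le C\Big(\sqrt L+\E U(u+n)+\mu\sum_{t\in J}\E U(t)\Big).
\end{equation}
Combining~\eqref{eq:charge}--\eqref{eq:gamma} and averaging with~\eqref{eq:unused} yields
\begin{equation}\label{eq:served}
\limsup_{t\to\infty}\frac1t\sum_{u\le t}\E N_{\rm srv}(f_u)\le2L+C(\sqrt L+\Delta).
\end{equation}

\textbf{Step 4: from inspections to queue size.}
Let $N_u$ be the number of jobs counted for $(u,f_u)$ that are waiting in their inspection slots. By~\eqref{eq:counted} and~\eqref{eq:served}, if $c_\beta$ is small and $L$ is large, then
\begin{equation}\label{eq:waiting}
\liminf_{t\to\infty}\frac1t\sum_{u\le t}\E N_u\ge c\sqrt L\,r^{3/4}-C(\sqrt L+\Delta)\ge4\sqrt L .
\end{equation}
Suppose a job contributes to $N_u$ for some $u\le t$, and waits for $v$ slots up to time $t+n$. Then $v\ge d$, so $1/\mu\le v\sqrt L$. For every $u$, its inspection slot lies in
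\[
u+y/\mu+d+\Big[-\frac1{p\mu},\ \frac1{p\mu}+1\Big].
\]
Its waiting slots are consecutive, so it contributes for at most $v+1+2/(p\mu)\le4v\sqrt L/p$ values of $u$. Summing over jobs,
\[
\sum_{u\le t}N_u\le\frac{4\sqrt L}{p}\sum_{\tau\le t+n}Q(\tau).
\]
Together with~\eqref{eq:waiting}, this gives $\Qbar\ge p\ge L^{1/2-\beta}$. \hfill$\square$

\end{document}
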